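\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\ba}{\mathbf a}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\cL}{\mathcal L}
\newcommand{\SA}{\textup{SA}}
\newcommand{\HA}{\textup{HA}}
\newcommand{\LV}{\textup{LV}}

\title{On the Gradient Flow of Attention Networks:\\ One Short Proof for Three Losses}
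\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention model can be trained with a soft attention loss, a hard attention loss, or a latent variable marginal likelihood loss. Vashisht and Ramaswamy found the trajectory of population gradient flow for each of these in a linear orthogonal setting. Their proof computes six vector gradients and simplifies them one at a time. We give a short proof that computes none of them and treats all three losses together, with fixed or trained focus. The background averages out of the gradient, and the symmetries of the softmax force the direction of what remains. The six differential equations are then read off from three scalar functions. As a supplement, we show that the trajectory is the only solution of the flow when the background has finite variance, and that uniqueness can fail otherwise.
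\end{abstract}

\section{Introduction}

An attention model learns two things at once: which segment of its input to look at, and how to classify what it finds there. The attention weights can be used to average the segments, as in \textit{soft attention} \cite{bahdanau}, or to average their log-likelihoods, as in \textit{hard attention} \cite{xu}. They can also average the likelihoods themselves, which gives the \textit{latent variable marginal likelihood} \cite{deng}.

Vashisht and Ramaswamy \cite{vr23} compared these paradigms for linear models on orthogonal data. Their main theorem says that, from a zero initialisation, the classifier and the focus model each move along a fixed direction. The paradigm affects only the two speeds, which obey explicit differential equations. The proof in \cite{vr23} derives a general gradient formula for each of the three losses and two parameter blocks. Six lemmas then substitute the claimed trajectory into these formulas.

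\textbf{Contributions:} We prove this theorem and its fixed focus version \cite[Theorems 2 and 1]{vr23} from a single lemma with a two-step proof. The lemma uses only the symmetries of the loss, together with a growth bound for differentiating under the expectation. It therefore also explains why the three paradigms share their directions. All explicit differentiation is of scalar functions. Separately, we examine whether the flow has other solutions, a question that \cite{vr23} does not raise.

\textbf{Related Work:} The classification task and the model come from Pandey, Vashisht and Ramaswamy \cite{pandey}. The theorems are due to \cite{vr23}, as is the plan of checking that the gradient is tangent to the proposed trajectory. That is the only earlier proof we know of. The same authors later gave an analogous trajectory for a self-attention layer with soft aggregation \cite{vr26}. Finding the direction of a gradient by symmetry, and its size by restricting the function, is the idea behind Palais's principle of symmetric criticality \cite{palais}. Symmetry has been used to reduce the gradient flow of wide networks \cite{hajjar} and of softmax attention \cite{gabet}, and Marion et al.\ \cite{marion} study an attention model by writing its risk in a few scalar variables. The fact that a gradient with respect to softmax logits sums to zero is standard. We borrow these ideas, but the proof relies on no result from these papers.

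\section{Task and Losses for Attention}

This section recalls the definitions of \cite{pandey,vr23}. We write $\sigma$ for the softmax, $\e_y$ for a standard basis vector of $\R^C$ and $\one$ for the all-ones vector. Norms and gradients are Euclidean, or Frobenius for matrices.

\subsection{Selective Dependence Classification}

There are $C\ge2$ classes, and an instance $\bX=[\x_1,\dots,\x_m]\in\R^{d\times m}$ has $m\ge2$ segments. Its label $y$ is uniform on $[C]$. One segment, the foreground, is drawn from a distribution $D_y$. The others are drawn from a background distribution $D_0$, independently of each other and of $y$. The position of the foreground is hidden from the model. None of the losses depends on the order of the segments, so we take the foreground to be $\x_1$.

\subsection{The Three Paradigms}

The linear focus-classify attention model (FCAM) has parameters $W=[\bw_1,\dots,\bw_C]^\top\in\R^{C\times d}$ and $\bu\in\R^d$. Segment $j$ receives the logits $\z_j=W\x_j$ and the focus score $r_j=\bu^\top\x_j$. With attention weights $\ba=\sigma(r_1,\dots,r_m)$, the soft, hard and marginal likelihood losses are
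\begin{equation}\label{eq:losses}
L^{\SA}=-\log\sigma_y\Big(\sum_j a_j\z_j\Big),\quad
L^{\HA}=-\sum_j a_j\log\sigma_y(\z_j),\quad
L^{\LV}=-\log\sum_j a_j\sigma_y(\z_j).
\end{equation}
The \textit{fixed focus} losses are obtained by putting $\ba=(\alpha,\frac{1-\alpha}{m-1},\dots,\frac{1-\alpha}{m-1})$ in \eqref{eq:losses}, for a constant $\alpha\in[0,1]$. They do not involve $\bu$.

We stack $W$ on top of $\bu^\top$ to form $\Theta\in\R^{(C+1)\times d}$. The population loss is $\cL(\Theta)=\E[L]$, and gradient flow is the equation $\dot\Theta=-\nabla\cL(\Theta)$.

\section{Dynamics in the Linear Orthogonal Setting}

We work under the three hypotheses of \cite{vr23}.

\begin{assumption}\label{as:fg}
Each $D_y$ is a point mass at $\bs_y$, and $\bs_1,\dots,\bs_C$ are orthonormal.\footnote{The assumption in \cite{vr23} says ``orthogonal''. The normalisation $\bs_y^\top\bs_y=1$ is stated in its proofs and is built into its formulas.}
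\end{assumption}

\begin{assumption}\label{as:mean}
A background segment $\x\sim D_0$ is integrable, with $\E[\x]=0$.
\end{assumption}

\begin{assumption}\label{as:orth}
Every $\x$ in the support of $D_0$ satisfies $\bs_y^\top\x=0$ for all $y\in[C]$.
\end{assumption}

Throughout, we use the abbreviations
\[
\beta=\beta(\mu)=\frac{e^\mu}{e^\mu+C-1},\qquad Z=\alpha\beta+\frac{1-\alpha}{C}.
\]

\subsection{Trajectory with fixed focus}

\begin{theorem}[{\cite[Theorem 1]{vr23}}]\label{th:fixed}
Let Assumptions \ref{as:fg}--\ref{as:orth} hold and fix $\alpha\in[0,1]$. Gradient flow on the fixed focus loss, started at $W=0$, is solved for all $t\ge0$ by
\begin{equation}\label{eq:w}
\bw_k(t)=\mu(t)\Big[\bs_k-\frac1C\sum_{y=1}^C\bs_y\Big],\qquad k\in[C],
\end{equation}
where $\mu(0)=0$ and, according to the paradigm,
\begin{equation}\label{eq:mu}
\SA:\ \dot\mu=\frac{\alpha}{e^{\alpha\mu}+C-1},\qquad
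\HA:\ \dot\mu=\frac{\alpha\beta}{e^\mu},\qquad
\LV:\ \dot\mu=\frac{\alpha\beta^2}{Ze^\mu}.
\end{equation}
\end{theorem}

\subsection{Trajectory with trained focus}

\begin{theorem}[{\cite[Theorem 2]{vr23}}]\label{th:full}
Let Assumptions \ref{as:fg}--\ref{as:orth} hold. Gradient flow on the full FCAM, started at $W=0$ and $\bu=0$, is solved for all $t\ge0$ by \eqref{eq:w} together with
\[
\bu(t)=\nu(t)\sum_{y=1}^C\bs_y .
\]
Here $\mu(0)=\nu(0)=0$, the scalar $\mu$ obeys \eqref{eq:mu} with $\alpha=e^\nu/(e^\nu+m-1)$, and
\begin{equation}\label{eq:nu}
\SA:\ \dot\nu=\frac{\mu(C-1)(\alpha-\alpha^2)}{C(e^{\alpha\mu}+C-1)},\quad
\HA:\ \dot\nu=\frac{\log(C\beta)}{C}(\alpha-\alpha^2),\quad
\LV:\ \dot\nu=\frac\alpha C\Big[\frac\beta Z-1\Big].
\end{equation}
\end{theorem}

Both theorems come from one statement. If $\ell(\mu,\nu)$ is the loss at the parameters displayed above, then in every case the flow reduces to
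\begin{equation}\label{eq:reduced}
\dot\mu=-\frac{\partial_\mu\ell}{C-1},\qquad \dot\nu=-\frac{\partial_\nu\ell}{C}.
\end{equation}
The complete proof is in Appendices \ref{app:gradient} and \ref{app:updates}.

Appendix \ref{app:unique} is a supplement on the sense in which this solution is \textit{the} gradient flow. It is always the small step limit of gradient descent from zero, and it is the only solution if $D_0$ has finite variance. An example shows that Assumptions \ref{as:fg}--\ref{as:orth} alone do not imply uniqueness.

\section{Conclusion}

In the linear orthogonal setting, the direction of learning is fixed by the data and by two symmetries of the softmax. The choice of paradigm enters only through the scalar function $\ell$. To find the dynamics, it is therefore enough to evaluate the loss on a plane and differentiate afterwards.

\appendix
\section{Appendix}

\subsection{Gradient of All Three Losses with respect to $W$ and $\bu$}\label{app:gradient}

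Put
\[
\bv_y=\e_y-\tfrac1C\one,\qquad P=\sum_y\bv_y\bs_y^\top,\qquad \bs=\sum_y\bs_y .
\]
The parameters in the theorems are the points $(W,\bu)=(\mu P,\nu\bs)$ of a plane. At such a point, Assumptions \ref{as:fg} and \ref{as:orth} give
\begin{equation}\label{eq:outputs}
(\z_1,r_1)=(\mu\bv_y,\nu),\qquad (\z_j,r_j)=(0,0)\quad\text{for }j\ge2 .
\end{equation}
Thus $a_1=\alpha$, $\sigma_y(\z_1)=\beta(\mu)$, and $\sigma_y(\z_j)=1/C$ for $j\ge2$. Every instance therefore has the same loss $\ell(\mu,\nu)$, namely
\begin{equation}\label{eq:ell}
\ell^{\SA}=-\log\big[\beta(\alpha\mu)\big],\qquad
\ell^{\HA}=\log C-\alpha\log\big[C\beta(\mu)\big],\qquad
\ell^{\LV}=-\log Z .
\end{equation}
Here $\alpha=e^\nu/(e^\nu+m-1)$ for trained focus, and $\alpha$ is constant for fixed focus.

\begin{lemma}\label{lem:main}
For each paradigm, with fixed or trained focus, $\cL$ is differentiable at $(\mu P,\nu\bs)$ and
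\[
\nabla_W\cL=\frac{\partial_\mu\ell}{C-1}\,P,\qquad
\nabla_{\bu}\cL=\frac{\partial_\nu\ell}{C}\,\bs .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the background averages out.} The columns of $\Theta\bX$ are the pairs $(\z_j,r_j)$, so $L=\Phi_y(\Theta\bX)$ for a smooth function $\Phi_y$. By \eqref{eq:outputs}, at our point $\Theta\bX$ is a matrix $Q_y$ that depends on the instance only through $y$. Let $(\bp_y,q_y)\in\R^C\times\R$ be the first column of $\nabla\Phi_y(Q_y)$. The chain rule gives $\nabla_\Theta L=\nabla\Phi_y(Q_y)\bX^\top$, and Assumption \ref{as:mean} gives $\E[\bX\mid y]=[\bs_y,0,\dots,0]$. Hence
\begin{equation}\label{eq:avg}
\nabla_W\cL=\frac1C\sum_y\bp_y\bs_y^\top,\qquad
\nabla_{\bu}\cL=\frac1C\sum_y q_y\bs_y .
\end{equation}
To justify differentiating under the expectation, note that all class probabilities in \eqref{eq:losses} are at least $e^{-2\|Q\|}/C$ when $\Theta\bX=Q$. So $0\le\Phi_y(Q)\le\log C+2\|Q\|$. This bound for large $Q$, and smoothness for bounded $Q$, give a constant $K$ with $|\Phi_y(Q)-\Phi_y(Q_y)|\le K\|Q-Q_y\|$ for all $Q$. The difference quotients of $L$ are thus at most $K\|\bX\|$, and dominated convergence applies.

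\textit{Step 2: symmetry gives the direction.} Consider the loss as a function of $\z_1$, with its other arguments as in \eqref{eq:outputs}. Its gradient at $\mu\bv_y$ is $\bp_y$. Adding a multiple of $\one$ to $\z_1$ does not change the loss, so the entries of $\bp_y$ sum to zero. Permuting the entries other than the $y$th changes neither the loss nor the point $\mu\bv_y$, so those entries of $\bp_y$ are equal. Hence $\bp_y$ is a multiple of $\bv_y$.

Differentiating the identity $\Phi_y(Q_y)=\ell(\mu,\nu)$ in $\mu$ and in $\nu$ gives $\bp_y^\top\bv_y=\partial_\mu\ell$ and $q_y=\partial_\nu\ell$. Since $\|\bv_y\|^2=(C-1)/C$, we get $\bp_y=\frac{C}{C-1}(\partial_\mu\ell)\,\bv_y$. Substituting in \eqref{eq:avg} proves the lemma.
\end{proof}

\subsection{Update Equations for the Focus and Classification Parameters}\label{app:updates}

\begin{proof}[Proof of Theorems \ref{th:fixed} and \ref{th:full}]
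Let $(\mu,\nu)$ solve the smooth system \eqref{eq:reduced} from $(0,0)$. By Lemma \ref{lem:main}, $(\mu(t)P,\nu(t)\bs)$ solves the gradient flow from zero. Along this solution $\dot\ell=-(C-1)\dot\mu^2-C\dot\nu^2$, while $\ell\ge0$ and $\ell(0,0)=\log C$. By Cauchy--Schwarz, $|\mu(t)|,|\nu(t)|\le\sqrt{t\log C}$, so the solution exists for all $t\ge0$.

It remains to write out \eqref{eq:reduced}. Using $(\log\beta)'(\mu)=\frac{C-1}{e^\mu+C-1}=(C-1)\beta e^{-\mu}$, we differentiate \eqref{eq:ell}:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|ccc}
 & \SA & \HA & \LV\\ \hline
-\dfrac{\partial_\mu\ell}{C-1} & \dfrac{\alpha}{e^{\alpha\mu}+C-1} & \dfrac{\alpha\beta}{e^\mu} & \dfrac{\alpha\beta^2}{Ze^\mu}\\
-\partial_\alpha\ell & \dfrac{(C-1)\mu}{e^{\alpha\mu}+C-1} & \log(C\beta) & \dfrac{\beta-1/C}{Z}
\end{array}
\]
The first row is \eqref{eq:mu}, for both fixed and trained focus. For trained focus $d\alpha/d\nu=\alpha-\alpha^2$, so $\dot\nu$ is the second row multiplied by $(\alpha-\alpha^2)/C$. This is \eqref{eq:nu}, where the last column uses $(1-\alpha)(\beta-1/C)=\beta-Z$.
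\end{proof}

\subsection{Supplement: Uniqueness of the Trajectory}\label{app:unique}

The proof above does not use this subsection.

\begin{proposition}
Under Assumptions \ref{as:fg}--\ref{as:orth}, let $\Theta(t)$ be the trajectory of Theorem \ref{th:fixed} or \ref{th:full}.
\begin{enumerate}
\item[(a)] Population gradient descent from zero converges to $\Theta(t)$ as the step size tends to zero, uniformly on bounded time intervals.
\item[(b)] If $D_0$ has finite variance, $\Theta(t)$ is the only solution of the gradient flow from zero.
\item[(c)] For some $D_0$ of infinite variance, the hard attention flow with trained focus has a second solution from zero on an interval $[0,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The letters $K$ and $c$ denote positive constants that may change from one occurrence to the next.

(a) By Lemma \ref{lem:main}, the iterates stay in the plane and form the Euler scheme for the smooth system \eqref{eq:reduced}. This scheme converges uniformly on bounded intervals.

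(b) The functions $\sigma_k$, $\log\sigma_k$ and log-sum-exp are Lipschitz, and $\sigma_k$ is bounded. Write $L^{\LV}=-\log\sum_{j:a_j>0}\exp(\log a_j+\log\sigma_y(\z_j))$. The chain and product rules then give $\|\nabla\Phi_y(Q)\|\le K(1+\|Q\|)$ for all three losses. Since $\E\|\bX\|^2<\infty$, it follows that $\nabla\cL(\Theta')=\E[\nabla\Phi_y(\Theta'\bX)\bX^\top]$ at every $\Theta'$.

As in Step 1, smoothness and linear growth give $\|\nabla\Phi_y(Q)-\nabla\Phi_y(Q_y)\|\le K\|Q-Q_y\|$ for all $Q$, uniformly for $Q_y$ in a bounded set. So on any bounded time interval,
\[
\|\nabla\cL(\Theta')-\nabla\cL(\Theta(t))\|\le K\,\E\|\bX\|^2\,\|\Theta'-\Theta(t)\|\qquad\text{for all }\Theta'.
\]
By Gr\"onwall's inequality, every solution from zero equals $\Theta(t)$.

(c) Take $C=m=2$ and orthonormal vectors $\bs_1,\bs_2,\bn$. Let the background be $\xi\bn$, where $\xi$ has density $\frac32(x+3)^{-5/2}$ on $[-2,\infty)$. Then $\E\xi=0$. Put
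\[
S(x)=\frac1{1+e^{-x}},\qquad A(\nu,\eta)=\E\,S(\nu-\eta\xi).
\]
The function $A$ is continuously differentiable because $\E|\xi|<\infty$.

At $(W,\bu)=(\mu P,\nu\bs+\eta\bn)$ we have $a_1=S(\nu-\eta\xi)$, $\z_1=\mu\bv_y$ and $\z_2=0$. These logits do not depend on $\xi$, so the difference quotients of $L^{\HA}$ are again at most $K\|\bX\|$. We may therefore average the instance gradients
\[
-\nabla_WL^{\HA}=\frac{2a_1}{e^\mu+1}\bv_y\bs_y^\top+a_2\xi\,\bv_y\bn^\top,\qquad
-\nabla_{\bu}L^{\HA}=\log(2\beta)\,S'(\nu-\eta\xi)\,(\bs_y-\xi\bn).
\]
As $\xi$ is independent of $y$ and $\E\bv_y=0$, every solution of
\begin{equation}\label{eq:three}
\dot\mu=\frac{A}{e^\mu+1},\qquad
\dot\nu=\tfrac12\log(2\beta)\,\partial_\nu A,\qquad
\dot\eta=\log(2\beta)\,\partial_\eta A
\end{equation}
gives a solution of the gradient flow.

For $\eta>0$, using $\E\xi=0$ and substituting $v=\eta\xi$,
\[
\partial_\eta A=\E\big[\xi\,(S'(\nu)-S'(\nu-\eta\xi))\big]
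=\frac32\sqrt\eta\int_{-2\eta}^\infty\frac{v\,(S'(\nu)-S'(\nu-v))}{(v+3\eta)^{5/2}}\,dv .
\]
On this range $v+3\eta\ge|v|/2$, so the integrand is dominated by the integrable function $K\min(|v|,1)|v|^{-3/2}$. As $(\nu,\eta)\to(0,0^+)$, the integral tends to $\int_0^\infty(S'(0)-S'(-v))v^{-3/2}\,dv>0$. Hence, in a small ball around the origin, $\partial_\eta A\ge c\sqrt\eta$ whenever $\eta>0$. In this ball also $\dot\mu\ge c$.

By Peano's theorem, for all small $\varepsilon>0$ the system \eqref{eq:three} has a solution from $(0,0,\varepsilon)$ that stays in the ball on a common interval $[0,T]$. Along it $\log(2\beta)\ge ct$, so $\eta$ stays positive and $\dot\eta\ge ct\sqrt\eta$. Thus $\eta(t)\ge ct^4$, with $c$ independent of $\varepsilon$. These solutions are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, along a sequence $\varepsilon\to0$ they converge uniformly to a solution from the origin with $\eta(t)\ge ct^4$. The trajectory of Theorem \ref{th:full} has $\eta\equiv0$, so the two solutions differ.
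\end{proof}

\end{document}
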